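# The Value of Unauthorized Clients: Optimal Round Complexity of Non-Convex Federated Learning with Partial Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract:** In federated learning (FL), only a few clients are authorized to upload in each round. Li, Chen and Yu proposed that the others keep computing on the broadcast model and contribute later. We determine how much this can achieve for smooth non-convex losses, and how much of the gain depends on the broadcast. In each round of our model, $n$ heterogeneous clients compute, $H$ random clients hear the server, and $M$ of those upload. For all sufficiently small target accuracies, we find the minimax number of rounds up to a constant factor under bounded gradient variance, and up to logarithms when the stochastic gradients are also mean-square smooth. One algorithm, FedLadder, attains both rates by fusing updates of geometrically increasing age. The lower bounds hold for all randomized algorithms with unrestricted messages. For a large population of identical clients, unauthorized computation improves the complexity from $\epsilon^{-4}$ to $\epsilon^{-3}$ in the first setting, and from $\epsilon^{-3}$ to nearly $\epsilon^{-2}$ in the second. Fusing only the previous round improves neither exponent.

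**Keywords:** federated learning; model fusion; partial participation; minimax complexity

## 1. Introduction

FL trains a shared model on data that remain with the clients. Since uploads are expensive, FedAvg [2] authorizes only a small random set of clients in each round. Most of the available computing power is then unused.

Li, Chen and Yu [1] asked whether it can be recovered without additional uploads. In their algorithm FedUMF, an unauthorized client computes an update and fuses it into its model if it is authorized in the next round. For non-convex losses, their bound gives gradient norm $\epsilon$ after $O(\epsilon^{-4})$ rounds, the same order as FedAvg. They assume that every client hears every broadcast, and note that other studies let only some clients hear it.

This leaves two questions. What is the largest speedup that unauthorized clients can provide? How many of them must hear the server to provide it?

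We answer both with a formula for the minimax round complexity. Table 1 shows its simplest case.

**Table 1.** Optimal number of rounds for $n\ge1/\epsilon$ identical clients, with one upload per round and one sample per client per round. Here $q$ is the fraction of clients that hear each broadcast. The last column omits logarithms.

| Unauthorized clients | Bounded variance | Smooth samples |
|---|---|---|
| Idle, or fusing one stale round | $\epsilon^{-4}$ | $\epsilon^{-3}$ |
| Computing, general $q$ | $\epsilon^{-3}+\min\{\epsilon^{-4},q^{-1/3}\epsilon^{-8/3}\}$ | $\min\{\epsilon^{-3},q^{-1/4}\epsilon^{-2}\}$ |
| Computing, $q=1$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ |

The difficulty is that accuracy and freshness conflict. Many clients can report a fresh but noisy gradient. An accurate report requires a client that heard the model early, computed for a long time, and was then authorized. Such clients may be too few to represent a heterogeneous population. Our algorithm balances these two sources separately at every time scale.

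Our contributions are the following.

1. We propose FedLadder, in which each upload is one vector and each broadcast is at most two vectors.
2. Under bounded variance, we prove that its round complexity is optimal up to an absolute constant, jointly in the numbers of clients, listeners and uploaders, the batch size, the noise and the heterogeneity (Theorem 1).
3. For smooth samples, we prove optimality up to logarithms (Theorem 2). The rate contains a term that matters only when noise, heterogeneity and partial broadcast occur together.
4. We prove that bounded staleness, as in FedUMF, cannot improve the optimal exponents for idle clients.

Section 2 reviews related work, and Section 3 presents the model and the algorithm. Section 4 states the theorems and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Works

Analyses of partial participation usually let unselected clients sleep, so that their noise terms improve with the number of uploaders [3,4]. Patel et al. [5] give upper and lower bounds for non-convex FL under the two kinds of heterogeneity considered here. Clients that keep training between random contacts with the server appear in [6].

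The closest rates come from gradient compression, because random authorization with full broadcast resembles an unbiased compressor that usually sends nothing. For identical clients, Shadowheart SGD [7] then gives the rate of Theorem 1 with $q=1$, including the $\epsilon^{-3}$ term. The lower bound of [7] concerns coordinate sparsification and a restricted class of algorithms. DASHA [8] gives the rate of Theorem 2 for full broadcast and arbitrarily different smooth local losses, apart from start-up costs. Its bound contains a term $\sqrt n/M$ regardless of client similarity. Compression in both directions is studied in [9]. These results do not cover clients that miss broadcasts.

FedLadder uses the gradient differences and normalized steps of SPIDER [10]. Its hierarchy of reference points follows nested variance reduction [11] and binary-tree counters [12]. The new step is to match each time scale to the clients that can be reached within it.

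Our hard functions are built from the chain and random embedding of Carmon et al. [13], and the random masking of Arjevani et al. [14]. Alternating the links between clients comes from [15], and tracking progress through a communication pattern comes from [16,17]. We add an analysis of the speed at which information passes through random receptions and uploads.

## 3. The FedLadder Algorithm

### 3.1. The FL Model

There are $n\ge2$ clients, and the objective is
$$\ell(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad\theta\in\mathbb R^d .$$
Fix $1\le M\le H\le n$ and a batch size $B\ge1$. Independently in each round $t$, a pair of sets $S_t\subseteq\mathcal H_t\subseteq[n]$ of sizes $M$ and $H$ is drawn uniformly. The round has three steps.

1. The server sends a message, which the clients in $\mathcal H_t$ hear.
2. Every client $i$ draws $B$ fresh samples $\xi$. For each sample it evaluates a stochastic gradient $g_i(\cdot\,;\xi)$ at up to two points, chosen before the batch is seen.
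3. The clients in $S_t$ upload.

An algorithm may use arbitrary messages, memory and shared randomness. The case $H=n$ is the broadcast setting of [1]. When $H=M$, unauthorized clients hear nothing. Sequential local steps are treated in Remark 4.

Throughout, $q=H/n$ and $b=MB$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 3.2. Algorithm Description

A *survey of length $w$* estimates $\nabla\ell(\theta)-\nabla\ell(\theta')$ from the sample differences $g_i(\theta;\xi)-g_i(\theta';\xi)$. It has four successive stages of $w$ rounds each. These rounds need not be consecutive.

1. The server broadcasts $(\theta,\theta')$. Each authorized client uploads an average of $B$ differences.
2. The server broadcasts the pair again, and the clients that hear it store it.
3. Each client reached in Stage 2 averages $Bw$ differences.
4. Those clients upload their averages if they are authorized.

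The *direct estimate* averages the first reports of the distinct clients heard in Stage 1. The *delayed estimate* averages over the distinct clients heard in Stage 4, and equals the direct estimate if there are none. Unless stated otherwise, the server uses the estimate with the smaller error bound in Lemma 1. Omitting $\theta'$ gives a survey of $\nabla\ell(\theta)$.

FedLadder runs surveys on levels $k=0,1,\dots$. Level $k$ divides time into blocks of $\tau_k=2^k\tau_0$ rounds and runs one survey of length $w_k$ in each block. We require
$$\sum_k 4w_k/\tau_k\le1. \tag{1}$$
The levels can then be given disjoint rounds in increasing order of $k$. Indeed, after the lower levels are served, each block of level $k$ has $\tau_k(1-\sum_{j<k}4w_j/\tau_j)\ge4w_k$ free rounds.

Define the reference times $\alpha_k(t)=\tau_k\max\{\lfloor t/\tau_k\rfloor-1,0\}$.

> **Algorithm 1: FedLadder**
>
> Set $\theta_0=0$ and $z_k=0$ for all $k$. Run an initial survey of $\nabla\ell(0)$, with result $G^{\rm init}$.
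>
> For $t=0,\dots,T-1$:
>
> 1. For each $k$ with $\tau_k\mid t$, replace $z_k$ by the result of the level-$k$ survey that has just ended, if any. Start a new one for the pair $(\theta_t,\theta_{\alpha_{k+1}(t+\tau_k)})$.
> 2. Fuse the stored updates: $G_t=G^{\rm init}+\sum_kz_k$.
> 3. Set $\theta_{t+1}=\theta_t-vG_t/\|G_t\|$, with no move if $G_t=0$.
> 4. Carry out the survey round assigned to time $t$, if any.
>
> Output a uniformly random element of $\theta_0,\dots,\theta_{T-1}$.

At time $t$, the vector $z_k$ estimates
$$\nabla\ell(\theta_{\alpha_k(t)})-\nabla\ell(\theta_{\alpha_{k+1}(t)}). \tag{2}$$
These differences telescope. Moreover,
$$0\le\alpha_k(t)-\alpha_{k+1}(t)\le2\tau_k,\qquad 0\le t-\alpha_0(t)\le2\tau_0. \tag{3}$$
Only $O(\log T)$ levels matter, so a client stores $O(\log T)$ vectors.

## 4. Analysis of Convergence

### 4.1. Assumptions and Main Results

Write $\beta_i=\nabla\ell_i-\nabla\ell$ and $\nu_i(\theta;\xi)=g_i(\theta;\xi)-\nabla\ell_i(\theta)$. The following conditions are required for all $\theta,\theta'$.

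**Assumption 1.** *The gradient $\nabla\ell$ is $L$-Lipschitz, and $\ell(0)-\inf\ell\le\Delta$.*

**Assumption 2.** *For some $\zeta\in[0,\infty]$ and $\delta\in[0,1]$,*
$$\frac1n\sum_i\|\beta_i(\theta)\|^2\le\zeta^2,\qquad \frac1n\sum_i\|\beta_i(\theta)-\beta_i(\theta')\|^2\le\delta^2L^2\|\theta-\theta'\|^2 .$$

**Assumption 3.** *We have $\mathbb E\nu_i(\theta;\xi)=0$ and $\frac1n\sum_i\mathbb E\|\nu_i(\theta;\xi)\|^2\le\sigma^2$.*

**Assumption 4 (smooth samples).** *We have $\frac1n\sum_i\mathbb E\|\nu_i(\theta;\xi)-\nu_i(\theta';\xi)\|^2\le L^2\|\theta-\theta'\|^2$.*

Identical clients have $\zeta=\delta=0$. If every stochastic gradient is $L$-Lipschitz, as in [1], then Assumption 4 holds and one can take $\delta=1$.

Set
$$N=\frac{L\Delta}{\epsilon^2},\qquad s=\frac\sigma\epsilon,\qquad h=\min\Big\{n,\frac{\zeta^2}{\epsilon^2}\Big\}.$$
Thus $N$ is the complexity of exact gradient descent, and $h$ is the effective number of different clients. For a large absolute constant $C_0$, we assume
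$$N\ge C_0\big(1+s\log(2+s)\big),\qquad \delta N\ge C_0\sqrt h\,\log(2+\sqrt h). \tag{4}$$
If $\delta>0$ or $\zeta=0$, this holds for all sufficiently small $\epsilon$. It remains true when $\epsilon$ decreases.

The *minimax round complexity* is the least number of rounds in which some algorithm, in every dimension and on every admissible instance, outputs $\hat\theta$ with $\Pr(\|\nabla\ell(\hat\theta)\|\le\epsilon)\ge2/3$.

**Theorem 1.** *Under Assumptions 1–3 and (4), the minimax round complexity is $\Theta(NR_1)$, where*
$$R_1=1+\frac{\delta\sqrt h}{M}+\frac{s^2}{nB}+\frac{s}{\sqrt b}+\min\Big\{\frac{s^2}{b},\Big(\frac{s^2}{qb}\Big)^{1/3}\Big\}.$$

**Theorem 2.** *Under Assumptions 1–4 and (4), the minimax round complexity is $\Omega(NR_2)$ and $O(NR_2\log^3(NR_2))$, where*
$$R_2=1+\frac{\delta\sqrt h}{M}+\frac{s}{nB}+\min\Big\{\frac sb,\frac1{q^{1/4}\sqrt b}\Big\}+\min\Big\{\frac sb,\frac{\delta}{\sqrt{qM}},\frac1{\sqrt b}\Big(\frac h{qM}\Big)^{1/4}\Big\}.$$

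FedLadder attains both upper bounds. In all proofs we rescale so that $L=\epsilon=1$. Then $\Delta=N$ and $\sigma=s$.

### 4.2. Upper Bounds

We first bound the error of one survey. Let $x_i$ be the exact gradient difference of client $i$, or its exact gradient in the initial survey, and let $\bar x$ be the mean of the $x_i$. Suppose that $\frac1n\sum_i\|x_i-\bar x\|^2\le Z^2$, and that the variance of one sample, averaged over clients, is at most $V$.

**Lemma 1.** *Put $m=\min\{n,Mw\}$ and $\Gamma=Z^2e^{-Mw/(2n)}/(Mw)$. Up to absolute constants, the mean squared errors of the direct and delayed estimates are at most*
$$\Gamma+\frac V{Bm}\qquad\text{and}\qquad\frac1{\min\{1,qw\}}\Big(\Gamma+\frac V{Bwm}\Big), \tag{5}$$
*respectively.*

**Proof.** Let $A$ be the set of respondents and $\pi=\Pr(i\in A)$. For the direct estimate, $\pi=1-(1-M/n)^w$. For the delayed estimate, this is multiplied by $1-(1-q)^w$. Hence $n\pi\asymp m$ in the first case and $n\pi\asymp m\min\{1,qw\}$ in the second. Since $q\ge M/n$, both cases have $1-\pi\le2e^{-Mw/n}$.

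Membership indicators of a uniform set of fixed size have non-positive covariances. Independent unions and intersections preserve this property. Therefore $\operatorname{Var}|A|\le n\pi(1-\pi)$. Chebyshev's inequality, together with a split at $|A|=n\pi/2$, gives
$$\Pr(A=\varnothing)\le\frac{1-\pi}{n\pi},\qquad\mathbb E\Big[\Big(\frac1{|A|}-\frac1n\Big)\mathbf 1_{A\ne\varnothing}\Big]\le\frac{6(1-\pi)}{n\pi}. \tag{6}$$

Given $|A|=k\ge1$, the set $A$ is uniform. If each respondent averages $B'$ samples, the conditional mean squared error is at most
$$\frac n{n-1}\Big(\frac1k-\frac1n\Big)Z^2+\frac V{kB'}.$$
Now apply (6) and the inequality $e^{-Mw/n}/m\le2e^{-Mw/(2n)}/(Mw)$. This bounds the contribution of $A\neq\varnothing$ by (5).

For the delayed estimate, the event $A=\varnothing$ is independent of Stage 1. It adds at most a constant times
$$\Gamma+\frac{1-\pi}{n\pi}\cdot\frac V{Bm}.$$
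This is covered by (5), because $(1-\pi)/m\lesssim1/w$. □

Next, suppose that the model moves at speed $1/R$. Let $E(w)$ be the smaller bound in (5) for two points at distance at most $w/R$. Thus we take
$$Z^2=\min\{\delta^2w^2/R^2,\,4\zeta^2\},$$
with $V=4s^2$ for Theorem 1 and $V=\min\{w^2/R^2,4s^2\}$ for Theorem 2. Multiplying the distance by $\Lambda\ge1$ multiplies the bounds by at most $\Lambda^2$.

Put $w_*=h/M$ and $P(w)=\min\{w/w_*,w_*/w\}$, with $P=0$ if $h=0$.

**Lemma 2.**

*(a) Under Assumptions 1–3, if $w\ge R\ge R_1$, then $E(w)\lesssim P(w)+\sqrt{R/w}$.*

*(b) Under Assumptions 1–4, if $R\ge R_2$, then $E(w)\lesssim1$ for every $w\ge1$.*

**Proof.** We first show that $\Gamma\lesssim P(w)$. This is clear if $h=0$. Otherwise, $R\ge\delta\sqrt h/M$ gives $\Gamma\le(w/w_*)e^{-Mw/(2n)}$, which suffices when $h=n$. When $h<n$, we also have $\Gamma\le4\zeta^2/(Mw)=4w_*/w$. Note also that $w<1/q$ implies $m=Mw$.

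(a) If $w\ge1/q$, the delayed estimate gives
$$E(w)\lesssim\Gamma+\frac{s^2}{bw^2}+\frac{s^2}{nBw}\lesssim\Gamma+\frac Rw .$$
Let $w<1/q$. If $R\ge s^2/b$, the direct estimate gives the same bound. Otherwise, the definition of $R_1$ forces $s^2/b\le qR^3$. With $y=qR^2$, the direct and delayed bounds are at most constant multiples of
$$\Gamma+\frac{yR}w\qquad\text{and}\qquad\frac1y+\Big(\frac Rw\Big)^3.$$
The claim follows from $\min\{yR/w,1/y\}\le\sqrt{R/w}$.

(b) We have both $V\le w^2/R^2$ and $V\le2sw/R$. If $w\ge1/q$, the delayed estimate gives
$$E(w)\lesssim\Gamma+\frac1{bR^2}+\frac s{nBR}\lesssim1 .$$
Let $w<1/q$. The direct bound is $O(1)$ if $R\ge s/b$ or $w\le bR^2$. Suppose that neither holds. The definition of $R_2$ then gives $qb^2R^4\ge1$, so the delayed noise term satisfies
$$\frac V{qbw^3}\le\frac1{qbR^2w}\le1 .$$
The delayed heterogeneity term is at most $Z^2/(qMw^2)$. This is at most one if $R\ge\delta/\sqrt{qM}$, which always holds when $h=n$ because $q\ge M/n$. In the remaining case, $h<n$ and $b^2R^4\ge h/(qM)$. Then $Z^2\le4h$ and $w^2\ge h/(qM)$, so the term is at most four. □

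**Proof of the upper bounds.** Let $R=\lceil R_1\rceil$ or $R=\lceil R_2\rceil$, as appropriate, and let $T=\lceil NR\rceil$.

*Initialization.* Use an initial survey of length $w=T$.

If $h<n$, condition (4) gives $\zeta\le\delta w/R$ and $s\le w/R$. The mean squared error is therefore $O(E(w))=O(1)$.

If $h=n$, use the delayed estimate. By (4), $Mw/n\ge C_0\log(2+\sqrt n)$, so all clients respond with probability at least $1-2ne^{-Mw/n}\ge0.99$. On that event, the mean squared error is at most $s^2/(nBw)\le1$.

In both cases, $\|G^{\rm init}-\nabla\ell(0)\|\lesssim1$ with probability at least $0.9$. We condition on such an initialization.

*Descent.* Smoothness gives
$$\ell(\theta_{t+1})\le\ell(\theta_t)-v\|\nabla\ell(\theta_t)\|+2v\|G_t-\nabla\ell(\theta_t)\|+v^2/2 .$$
Each survey uses fresh randomness after its pair is fixed, so Lemma 1 applies conditionally. Let $r_k$ bound the root mean squared error on level $k$. Summing over $t$ and using (2), (3) and the triangle inequality, we obtain
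$$\mathbb E\|\nabla\ell(\hat\theta)\|\lesssim\frac N{vT}+1+v\tau_0+\sum_kr_k . \tag{7}$$
The two points of a level-$k$ survey are within distance $2v\tau_k$. Hence we may take
$$r_k\lesssim\Big(1+\frac{v\tau_kR}{w_k}\Big)\sqrt{E(w_k)} . \tag{8}$$

*Theorem 1.* Let $k_*$ be the least $k\ge0$ with $2^kR\ge w_*$, and put $e_k=\min\{k,|k-k_*|\}$. Choose
$$v=1/R,\qquad\tau_0=300R,\qquad w_k=\lceil R\,2^{k-e_k/8}\rceil .$$
Condition (1) holds because $\sum_k2^{-e_k/8}\le3/(1-2^{-1/8})<37$.

We have $R/w_k\le2^{-7k/8}$ and $P(w_k)\lesssim2^{-7|k-k_*|/8}$. Lemma 2(a) gives $E(w_k)\lesssim2^{-7e_k/16}$, and (8) gives $r_k\lesssim2^{-3e_k/32}$. The right side of (7) is thus $O(1)$.

By Markov's inequality, the gradient norm is $O(1)$ with overall probability at least $2/3$. Running the method with $\epsilon$ divided by a constant proves the bound.

*Theorem 2.* Use $\lambda=\lceil\log_2T\rceil$ levels, with
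$$w_k=2^k,\qquad\tau_0=4\lambda,\qquad v=1/(\lambda R).$$
Then (1) holds, and $\alpha_\lambda(t)=0$ for $t<T$. Lemma 2(b) and (8) give $r_k\lesssim1$, so (7) is $O(\lambda)$.

Now run the method with $\epsilon/\Lambda$ in place of $\epsilon$. This multiplies $NR_2$ by at most $\Lambda^3$. Taking $\Lambda$ to be a sufficiently large constant times $\log(NR_2)$ and applying Markov's inequality completes the proof. □

**Remark 1.** Consider a large population of identical clients. Under bounded variance with $s\gg\sqrt b$, the full-broadcast rate is attained exactly when $q\gtrsim\sqrt b/s$. With smooth samples, $q\gtrsim b^{-2}$ already gives the complexity of exact gradient descent, up to logarithms.

**Remark 2.** The last term of $R_2$ vanishes if $s=0$ or $\delta=0$, and is at most one if $q=1$. It is the cost of having too few accurate reports to represent the population. When $\delta=1$ and $h=n$, both minima in $R_2$ are at most $\sqrt n/M$. For arbitrarily heterogeneous clients with smooth samples, reaching more clients with the broadcast therefore gains at most logarithmic factors.

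## 5. Lower Bounds

We construct losses whose stationary points can be found only by discovering $J$ hidden directions in order. We then bound the speed of this discovery.

### 5.1. The Hard Instances

Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-y^2/2}dy$. For $x\in\mathbb R^J$, set $x_0=1$ and define
$$f_j(x)=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j),\qquad F=\sum_{j=1}^Jf_j .$$
We use the following facts from [13].

- The functions $\Psi,\Phi$ and their first two derivatives are bounded.
- We have $F(0)-\inf F\le12J$ and $\|\nabla F\|\le23\sqrt J$, and $\nabla F$ is $O(1)$-Lipschitz.
- If $|x_J|<1$, there is a $j$ with $|x_j|<1$ and $|\partial_jF(x)|>1$.

Following the masking idea of [14], define
$$\Xi_j=\sum_{k\ge j}\big(|x_k|-\tfrac14\big)_+^2,\qquad\Theta_j=(1-16\Xi_j)_+^2,\qquad Q_j=\Theta_jf_j .$$
For weights $\omega\in\mathbb R^J$, put $F_\omega=F+\sum_j(\omega_j-1)Q_j$.

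Let $U\in\mathbb R^{d\times J}$ have orthonormal columns $u_j$. Set
$$\rho=230\sqrt J,\qquad\psi(\theta)=\frac\theta{\sqrt{1+\|\theta\|^2/\rho^2}},\qquad x(\theta)=U^\top\psi(\theta),$$
and define $\hat F_\omega(\theta)=F_\omega(x(\theta))+\|\theta\|^2/10$. We write $\hat F$ when all weights equal one.

**Lemma 3.**

*(a) The gradient of $\hat F$ is $O(1)$-Lipschitz. For every $I\subseteq[J]$, the gradient of $\sum_{j\in I}Q_j(x(\theta))$ has norm $O(1)$ and is $O(1)$-Lipschitz.*

*(b) If $|x_J(\theta)|<1$, then $\|\nabla\hat F(\theta)\|>1/2$.*

*(c) Suppose that $k<J$ and $|x_j|\le1/4$ for all $j>k$. Let $k'=k+\mathbf 1\{\omega_{k+1}\ne0\}$. Then $\nabla F_\omega(x)$ is supported on the first $k'$ coordinates, and is unchanged when the other coordinates of $x$ are set to zero.*

**Proof.** (a) The gradient of $\Xi_j$ is 2-Lipschitz and has norm $2\sqrt{\Xi_j}$. Thus $\nabla\Theta_j$ and $\nabla Q_j$ are bounded and Lipschitz with absolute constants.

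The gradient $\nabla Q_j$ vanishes outside $\{|x_{j-1}|>1/2,\ \Xi_j<1/16\}$. These sets are disjoint, because $\Xi_j<1/16$ forces $|x_k|<1/2$ for all $k\ge j$. Hence at most one term of the sum contributes at any point, and at most two contribute to a difference.

Finally, $\psi$ is 1-Lipschitz, its Jacobian is $O(1/\rho)$-Lipschitz, and $\|\nabla F\|\le\rho/10$. The chain rule proves (a).

(b) This is the embedding argument of [13]. The Jacobian of $\psi$ is $\kappa(I-\psi\psi^\top/\rho^2)$, where $\kappa=(1+\|\theta\|^2/\rho^2)^{-1/2}$. If $\|\theta\|\ge\rho/2$, then
$$\|\nabla\hat F\|\ge(1-2/\sqrt5)\rho/10>1/2.$$
Otherwise $\kappa\ge2/\sqrt5$. Choose $j$ with $|x_j|<1$ and $|\partial_jF|>1$. Since $|\langle x,\nabla F\rangle|\le\rho^2/10$,
$$|\langle u_j,\nabla\hat F\rangle|\ge0.9\kappa-\frac1{5\kappa}>\frac12 .$$

(c) Write $F_\omega=\sum_jf_j\,(1+(\omega_j-1)\Theta_j)$. The terms with $j>k+1$ vanish near $x$. For $j=k+1$, we have $\Theta_j=1$ and $\nabla\Theta_j=0$, so this term has gradient $\omega_{k+1}\nabla f_{k+1}$. For $j\le k$, the coordinates beyond $k$ contribute neither to $\Xi_j$ nor to $\nabla\Xi_j$. □

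An instance has parameters $a,p,\varrho\in(0,1]$ and is one of two types.

- In a *common instance*, $\varrho=1$ and $\chi_{ij}=1$ for all $i,j$.
- In an *alternating instance*, we fix two disjoint groups of $\lceil\varrho n/3\rceil$ clients, where $\varrho\ge1/n$. Each group contains a fraction $\varrho'\in[\varrho/3,\varrho]$ of the clients. One group holds the odd links and the other holds the even links. We set $\chi_{ij}=1/\varrho'$ if client $i$ holds link $j$, and $\chi_{ij}=0$ otherwise.

A sample is a Bernoulli variable $\xi$ with mean $p$. For a small absolute constant $c$, client $i$ receives the gradient of
$$\frac2{ca}\hat F_\omega(ca\theta),\qquad\omega_j=\chi_{ij}\,\xi/p,\qquad J=\lfloor caN/24\rfloor .$$
The weights average to one, so $\ell(\theta)=\frac2{ca}\hat F(ca\theta)$ satisfies Assumption 1.

By Lemma 3(a), the root mean square heterogeneity of an alternating instance is $O(\varrho^{-1/2})$. The root mean square noise of either type is $O((\varrho p)^{-1/2})$, and is zero if $p=1$. The corresponding mean-square Lipschitz constants are at most $O(ca)$ times these bounds. It therefore suffices to impose
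$$\begin{aligned}
&\varrho\ge1/h\ \text{ and }\ a\le\delta\sqrt\varrho&&\text{for alternating instances},\\
&\varrho p\ge1/s^2&&\text{if }p<1,\\
&a\le\sqrt{\varrho p}&&\text{if }p<1\text{ and Assumption 4 is required}.
\end{aligned} \tag{9}$$
Strictly, (9) gives heterogeneity $O(\sqrt h)$ and noise $O(s)$. To remove these constants, we divide $h$ and $s$ by an absolute constant for the rest of this section. This preserves (4) and changes $R_1$ and $R_2$ by constant factors.

### 5.2. The Speed of Information

Give each participant a *rank* in $\{0,\dots,J\}$, initially zero. A message raises the recipient's rank to that of the sender, if the latter is larger. A client of rank $k<J$ advances to $k+1$ if one of its samples has $\omega_{k+1}\ne0$.

Number the rounds from one, and let $Y_t$ be the server's rank after round $t$. This process depends on the schedule and the samples, but not on the algorithm or on $U$.

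**Lemma 4.** *For every algorithm using $T$ rounds, there are $d$ and $U$ such that*
$$\Pr(\|\nabla\ell(\hat\theta)\|\le1)\le\Pr(Y_T=J)+0.1 .$$

**Proof.** Draw $U$ uniformly. Fix the schedule, the samples and the algorithm's randomness, and absorb the factor $ca$ into the query points.

Consider an ideal execution in which a query by a client of rank $k$ is answered using only the first $k'$ columns of $U$. Here $k'$ is as in Lemma 3(c), and $k'=J$ if $k=J$. By induction, everything known to a participant of rank $k$ is a function of $u_1,\dots,u_k$.

Let $\theta$ be a query or output of such a participant, and let $j>k$. Given $u_1,\dots,u_k$, the vector $u_j$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$\Pr(|x_j(\theta)|>1/4)\le16\rho^2/(d-J).$$
There are at most $2nBT+1$ such points. For large $d$, none of these events occurs, with probability at least $0.9$.

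In that case, Lemma 3(c) shows inductively that the ideal and real executions coincide. If also $Y_T<J$, Lemma 3(b) gives $\|\nabla\ell(\hat\theta)\|>1$. Averaging over $U$ completes the proof. □

**Lemma 5.** *Let $D\ge1$, let $J\ge C\log(2+D)$ for a large absolute constant $C$, and let $T\le JD/100$. Then $\Pr(Y_T=J)\le0.1$ in each of the following cases.*

*For a common instance:*

- *(i) $D=1$;*
- *(ii) $nBpD\le1$;*
- *(iii) $bpD^2\le1$;*
- *(iv) $bpD\le1$ and $qbpD^3\le1$.*

*For an alternating instance:*

- *(v) $M\varrho D\le1$;*
- *(vi) $b\varrho pD\le1$ and $qM\varrho D^2\le1$.*

**Proof.** Call a sample *successful* if $\xi=1$. In case (i), the largest rank grows by at most one per round. In case (ii), $Y_T$ is at most the total number of successes, whose mean is $nBpT\le J/100$.

*Cases (iii) and (iv).* Suppose that $Y_T=J$. Take an upload that first gave the server this rank. Go back to the last broadcast that raised the uploader's rank, then to the upload that first gave the server the rank sent in that broadcast, and repeat.

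This produces clients $i_1,\dots,i_r$ and disjoint time intervals $[t'_l,t_l]$ in increasing order, with $t'_1=1$ and $t_r\le T$. Client $i_l$ uploads at time $t_l$ and, if $l>1$, hears the server at time $t'_l$. Its number $X_l$ of successes in its interval is at least one, and $\sum_lX_l\ge J$.

Put $\mu=12/D$. The indicator of $Y_T=J$ is at most the sum, over all choices of clients and intervals, of
$$2^{-J}e^{\mu(T-t_r)}\prod_l2^{X_l}\,\mathbf 1\{X_l\ge1\text{ and the required contacts occur}\}. \tag{10}$$
For a fixed choice, the factors are independent because they involve disjoint rounds. In both cases $pB\le\mu/2$, so an interval of length $y$ satisfies
$$\mathbb E[2^X\mathbf 1_{X\ge1}]=(1+p)^{By}-(1-p)^{By}\le2pBy\,e^{\mu y/2}.$$

Distribute the factor $e^{-\mu t_r}$ over the intervals and the gaps between them. Summing over the client and the length, the first interval contributes at most
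$$A_0=\sum_{y\ge1}2bpy\,e^{-\mu y/2}\le\frac{8bp}{\mu^2}=\frac{bpD^2}{18}.$$

In case (iii), we extend each interval over the gap before it and drop the hearing requirement before forming (10). Every interval then contributes at most $A_0\le1/2$.

In case (iv), we keep that requirement. The expected number of clients making both contacts is $M$ if $y=1$, and $qM$ otherwise. Summing also over the preceding gap, each later interval contributes at most
$$2bp\Big(1+\frac1\mu\Big)\Big(e^{-\mu/2}+\frac{4q}{\mu^2}\Big)\le\frac{bpD}3+\frac{qbpD^3}9<\frac12 .$$
Here we used $(1+\mu)e^{-\mu/2}\le2$ and $1+1/\mu\le2D$.

In both cases $2A_0\le D$. Summing over $r$ gives
$$\Pr(Y_T=J)\le D\,2^{-J}e^{12T/D}\le0.1 .$$

*Cases (v) and (vi).* No client holds two consecutive links. After the server first reaches rank $j\ge1$, a holder of link $j+1$ must therefore hear the server, draw a successful sample, and upload.

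Given the past, the probability that this happens within $y$ rounds is at most $M\varrho y$. Distinguishing whether the hearing and the upload occur in the same round gives the further bound
$$b\varrho py+qM\varrho y^2 .$$
Take $y=\lfloor D/4\rfloor$. In either case, each of the $J-1$ waiting times exceeds $D/4$ with conditional probability at least $1/2$. By comparison with a binomial variable, at least $J/3$ of them do so with probability at least $0.9$. Their sum then exceeds $T$. □

**Proof of the lower bounds.** Since $J\asymp aN$, Lemmas 4 and 5 give a lower bound of order $NaD$. It suffices to realize as $aD$ each term of $R_1$ or $R_2$ that is at least one. Table 2 does this, with $X$ denoting the value of the term.

**Table 2.** Parameters of the hard instances.

| Term $X$ | $a$ | $\varrho$ | $p$ | $D$ | Case |
|---|---|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ | $1$ | (i) |
| $\delta\sqrt h/M$ | $\delta/\sqrt h$ | $1/h$ | $1$ | $h/M$ | (v) |
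| $s^2/(nB)$ in $R_1$ | $1$ | $1$ | $s^{-2}$ | $X$ | (ii) |
| $s/\sqrt b$ in $R_1$ | $1$ | $1$ | $s^{-2}$ | $X$ | (iii) |
| Minimum in $R_1$ | $1$ | $1$ | $s^{-2}$ | $X$ | (iv) |
| $s/(nB)$ in $R_2$ | $1/s$ | $1$ | $s^{-2}$ | $sX$ | (ii) |
| First minimum in $R_2$ | $1/(bX)$ | $1$ | $a^2$ | $bX^2$ | (iv) |
| Second minimum in $R_2$ | $1/(bX)$ | $1/(qMD^2)$ | $a^2/\varrho$ | $bX^2$ | (vi) |

The first six rows satisfy (9) and the stated case by substitution.

In the last two rows, $X\le s/b$ gives $\varrho p=a^2\ge s^{-2}$, and $b\varrho pD=1$. In the seventh row, we also have $qbpD^3=qb^2X^4\le1$.

In the eighth row we may assume $\varrho\le1$. Otherwise $X<q^{-1/4}b^{-1/2}$, and the seventh row already gives a bound at least as large. The inequality $X^4\le h/(qMb^2)$ gives $\varrho\ge1/h$. The inequality $X\le\delta/\sqrt{qM}$ gives $a\le\delta\sqrt\varrho$, and hence $p\le1$.

Finally, the second row has $a=\delta/\sqrt h$ and $D\le h$, while every later row has $a\ge1/s$ and $D\le s^2$. Condition (4) therefore ensures $J\ge C\log(2+D)$ in all rows. This completes the proofs of Theorems 1 and 2. □

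**Remark 3.** Suppose that each upload is computed from the broadcasts and from the client's samples of the last $W$ rounds only. Given the schedule, at most $bWT$ samples can influence the server, and all other queries can be deleted. Case (ii) then applies with $bW$ in place of $nB$. It gives the lower bounds $\Omega(Ns^2/(bW))$ and $\Omega(Ns/(bW))$ in the two settings. FedUMF has $W=2$, and the same count with $W=1$ covers idle clients. Minibatch SGD and SPIDER [10] attain the resulting exponents, which gives the first row of Table 1.

**Remark 4.** Only case (i) requires the $B$ queries of a round to be simultaneous. In an alternating instance, the server gains at most one rank per round even with sequential queries. Both theorems therefore also hold with arbitrary local steps using $B$ samples per round, provided that $\delta=1$ and $\zeta/\epsilon$ exceeds an absolute constant.

## 6. Conclusions

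We have determined what computation by unauthorized clients is worth in smooth non-convex FL, for every broadcast reach between the uploaders alone and the whole population. It can save a factor of order $1/\epsilon$ in rounds without adding uploads to any round. This saving requires updates to be kept for many rounds, and FedLadder attains it by fusing them across time scales.

The lower bounds use high dimension and the mean-square assumptions of Section 4.1. It remains open whether the logarithms in Theorem 2 are necessary. The effect of sequential local steps for very similar clients is also not determined here.
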